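\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tc}{\theta_{\mathrm c}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\kl}{\operatorname{kl}}

\title{Quantum Monte Carlo Tree Search by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum access to the leaves of a game tree lowers the cost of finding a near-optimal move with prescribed confidence. Hu, Hu and Zhou quantified this gain by an instance-dependent lower bound and a corresponding upper bound. Their lower bound rests on truncating the algorithm and invoking the trigonometric Remez inequality. We give an elementary proof that needs neither step. In a suitable coordinate, every likelihood ratio of a sequential phase test is a monic polynomial divided by a power of $1+u^2$. Integrating its logarithm one root at a time bounds a weighted integral of the Kullback--Leibler divergence by the expected number of queries, and the classical change-of-measure argument then applies. The resulting bound has an explicit constant, has no additive loss, and holds for all $\delta\in(0,1/4]$. A short proof of the upper bound is included.
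\end{abstract}

\section{Introduction}

In fixed-confidence Monte Carlo tree search (MCTS), a learner is given a game tree with noisy leaves and must name an $\epsilon$-optimal first move with probability at least $1-\delta$ \citep{KK}. \citet{HHZ} studied this task when the leaves are quantum oracles. They attach an effective gap $d_{\ell,\epsilon}$ to each leaf $\ell$ and show that their algorithm, QMCTS, spends about $d_{\ell,\epsilon}^{-1}\log(1/\delta)$ queries on it. Their lower bound states that no algorithm can improve on this order, summed over the leaves that they call pivotal.

The lower bound is the difficult half. Its classical analogue has a two-step proof: correctness makes a Kullback--Leibler (KL) divergence large, and that divergence is at most a multiple of the expected sample size. We therefore ask: \textit{can the quantum bound be proved in the same two steps?} There are two obstacles.
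\begin{itemize}
\item \textbf{Infinite Divergence.} Finitely many queries can separate two fixed unitaries without error \citep{Acin}. The divergence at a single alternative thus cannot be bounded by the query count.
\item \textbf{Random Stopping.} The polynomial method concerns a fixed number of queries, whereas the theorem concerns the expectation of a stopping time.
\end{itemize}
We handle the first by integrating over alternatives. The infinities come from logarithms of polynomials, and these are integrable. We handle the second by treating the query count as part of the observation. Each observation then contributes a term linear in its own count, and the expectation appears on averaging.

Our contributions are the following.
\begin{itemize}
\item We prove an integrated change-of-measure inequality for sequential phase tests (Lemma~\ref{lem:com}). The proof factors a polynomial and evaluates one elementary integral.
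\item We deduce the lower bound of \citet[Theorems 3 and EC.1]{HHZ} under the same hypotheses and with an explicit constant (Theorem~\ref{thm:lower}). No result from approximation theory or quantum query complexity is quoted in this proof.
\item We reprove the correctness and the upper bound of QMCTS (Theorem~\ref{thm:upper}). Here we only condense the original argument into one invariant, and we claim no new idea.
\end{itemize}

Two lines of earlier work are relevant.

\textbf{Change of Measure.} Lower bounds through likelihood ratios are standard for bandits since \citet{LR}. We follow the form of \citet{KCG}, which \citet{KK} applied to trees. Our Lemma~\ref{lem:com} takes the place of their identity between divergence and expected sample size. Its analytic content is an elementary case of the classical estimates for logarithmic integrals of functions of exponential type \citep[see][]{Koosis}. What we believe to be new is its use on the likelihood ratios of a sequential quantum algorithm.

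\textbf{High-Confidence Quantum Lower Bounds.} That outcome probabilities are polynomials in the oracle is the observation of \citet{Beals}, and we use it as well. \citet{MdW} combined it with the Remez inequality \citep[Theorem 5.1.2]{BE} to obtain the factor $\log(1/\delta)$ in phase estimation. \citet{LW} extended that proof to composite hypotheses. Bounds on expected query counts were obtained by \citet{LLL} and \citet{HCCC} for bandits, and by \citet{HHZ} for trees. All three truncate the algorithm at a fixed budget and then apply a growth inequality for trigonometric polynomials. The last is the closest work, and we take from it the pivotal blocks and the reduction from tree search to phase testing.

\section{The Quantum Tree Search Model}

This section fixes the computational model and recalls the problem of \citet{HHZ}. Logarithms are natural unless a base is shown.

\subsection{Preliminaries on Quantum Queries}

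A \emph{sequential procedure} alternates oracle calls with arbitrary quantum operations and measurements that do not depend on the oracles. It may keep quantum memory throughout. The measurement record so far determines which call is made next, or whether to stop. A run that never stops is assigned infinite cost.

The \emph{phase oracle} is $P_\theta=|0\rangle\langle0|+e^{i\theta}|1\rangle\langle1|$, with $\theta$ read modulo $2\pi$. A \emph{phase query} is a call to $P_\theta$, to $P_\theta^\dagger$, or to a controlled version of either. Each phase query thus has the form $e^{\pm i\theta\Pi}$ for an orthogonal projector $\Pi$. A \emph{phase test} is a sequential procedure that makes a random number $N$ of phase queries and outputs $D\in\{0,1\}$.

\subsection{Problem Formulation}

Let $\mathcal T$ be a finite tree whose internal nodes are labeled MAX or MIN. The root $s_0$ is a MAX node with at least two children, called \emph{moves}. The leaves form a set $\mathcal L$ of size $L$, and leaf $\ell$ has an unknown mean $\mu_\ell\in(0,1)$. Put $V_\ell=\mu_\ell$ at the leaves. At a MAX (MIN) node $s$, let $V_s$ be the largest (smallest) value of a child.

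\begin{definition}[Leaf oracles]
Leaf $\ell$ is accessed through a unitary $U_\ell$ with
\begin{equation}\label{eq:oracle}
U_\ell|0\rangle=\sqrt{1-\mu_\ell}\,|0\rangle+\sqrt{\mu_\ell}\,|1\rangle .
\end{equation}
A query to $\ell$ is one use of $U_\ell$ or $U_\ell^\dagger$. An \emph{instance}, denoted by $\mu$, consists of the means together with their oracles.
\end{definition}

Let $\mathcal M_\epsilon(\mu)$ be the set of moves $s$ with $V_{s_0}-V_s\le\epsilon$, where $\epsilon\in(0,1]$. An algorithm is a sequential procedure that makes $\tau$ leaf queries and returns a move $\widehat s$. It is \emph{$(\epsilon,\delta)$-correct} if $\Prob_\mu(\widehat s\in\mathcal M_\epsilon(\mu))\ge1-\delta$ for every instance $\mu$.

The gap of an edge $(s,c)$ is $g(s,c)=|V_s-V_c|$. Write $\Delta_\ell$ for the largest gap on the path from $s_0$ to $\ell$. Fix an optimal move $s^\star$, and write $\Delta_\star$ for the smallest value of $g(s_0,s)$ over moves $s\ne s^\star$. The effective gap of $\ell$ is
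\[
d_{\ell,\epsilon}=\max\{\Delta_\ell,\Delta_\star,\epsilon\}.
\]

\section{Algorithm and Query Complexity}

We recall QMCTS, state the two bounds, and then compare our proof with the original. All proofs are in the appendices.

\subsection{The QMCTS Algorithm}

The algorithm is defined in terms of the standard quantum Monte Carlo subroutine, which is amplitude estimation followed by a median.

\begin{lemma}[\citealp{BHMT,Montanaro}]\label{lem:qmc}
There is an absolute constant $C_{\mathrm Q}$ with the following property. For $\alpha\in(0,1)$ and $\eta\in(0,1/2]$, a procedure $\mathrm{QMC}(U_\ell,\alpha,\eta)$ makes at most $C_{\mathrm Q}\alpha^{-1}\log(1/\eta)$ queries and, with probability at least $1-\eta$, outputs a number within $\alpha$ of $\mu_\ell$.
\end{lemma}

QMCTS starts from $\mathcal T_0=\mathcal T$. In round $r=1,2,\dots$ it sets $\gamma_r=2^{-r}$ and takes three steps.
\begin{enumerate}
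\item Run $\mathrm{QMC}(U_\ell,\gamma_r/2,\delta/(2Lr^2))$ at each leaf of $\mathcal T_{r-1}$. Extend the estimates to values $\widehat V_{s,r}$ by the MAX--MIN recursion on $\mathcal T_{r-1}$.
\item Cut each edge with $\widehat g_r(s,c):=|\widehat V_{s,r}-\widehat V_{c,r}|>\gamma_r$. Let $\mathcal T_r$ be the component of the root.
\item If $\mathcal T_r$ contains only one move, or if $\gamma_r\le\epsilon$, return a move of $\mathcal T_r$ with the largest estimate.
\end{enumerate}

\subsection{Query Complexity Bounds}

The first result combines Theorems 1 and 2 of \citet{HHZ}.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/2)$. QMCTS always stops. With probability at least $1-\delta$, it returns a move in $\mathcal M_\epsilon(\mu)$ and
\[
\tau\le16C_{\mathrm Q}\sum_{\ell\in\mathcal L}\frac1{d_{\ell,\epsilon}}
\left[\log\frac{2L}\delta+2\log\left(2+\log_2\frac1{d_{\ell,\epsilon}}\right)\right].
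\]
\end{theorem}

The lower bound concerns groups of leaves whose joint perturbation changes the answer.

\begin{definition}[{\citealp[Definition EC.1]{HHZ}}]\label{def:piv}
Let $C>0$. Pairwise disjoint nonempty sets $\mathcal B_1,\dots,\mathcal B_m\subseteq\mathcal L$ form a \emph{disjoint $C$-pivotal-block family} at $\mu$ if there are a phase $\tc$ and instances $\mu^{(j)}(\theta)$, $\theta\in[-\pi,\pi)$, such that for each $j$:
\begin{enumerate}
\item[(i)] $\mu^{(j)}(\tc)=\mu$, and the leaves outside $\mathcal B_j$ do not depend on $\theta$;
\item[(ii)] any query in $\mu^{(j)}(\theta)$ to a leaf of $\mathcal B_j$, controlled or not, can be simulated by $\theta$-independent operations and at most one phase query;
\item[(iii)] the set $\Theta_j=\{\theta:\mathcal M_\epsilon(\mu^{(j)}(\theta))\cap\mathcal M_\epsilon(\mu)\ne\emptyset\}$ has Lebesgue measure
\[
0<\Leb(\Theta_j)\le\min\Bigl\{\frac\pi2,\ C\min_{\ell\in\mathcal B_j}d_{\ell,\epsilon}\Bigr\}.
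\]
\end{enumerate}
We write $\mathcal L_{\mathrm{piv}}=\bigcup_j\mathcal B_j$ and $b=\max_j|\mathcal B_j|$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\mu$ have a disjoint $C$-pivotal-block family, and let $\delta\in(0,1/4]$. Every $(\epsilon,\delta)$-correct algorithm satisfies
\[
\E_\mu[\tau]\ge\frac1{10\,bC}\,\log\frac1\delta\sum_{\ell\in\mathcal L_{\mathrm{piv}}}\frac1{d_{\ell,\epsilon}}.
\]
\end{theorem}

The two theorems together give Corollary EC.1 of \citet{HHZ}.

\begin{corollary}
Suppose that $\mathcal L_{\mathrm{piv}}=\mathcal L$, that $b$ and $C$ are bounded by absolute constants, and that $\delta\le1/4$. Put $H=\sum_{\ell\in\mathcal L}1/d_{\ell,\epsilon}$. Then every $(\epsilon,\delta)$-correct algorithm has $\E_\mu[\tau]=\Omega(H\log(1/\delta))$. With probability at least $1-\delta$, the cost of QMCTS is at most $H\log(1/\delta)$ up to logarithmic factors.
\end{corollary}

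\textbf{Technical Novelty.} The original proof cuts a phase test off after $n$ queries, so that its acceptance probability becomes a trigonometric polynomial. It then quotes the Remez inequality: a trigonometric polynomial of degree $k$ that is bounded by $1$ outside an arbitrary set of measure $h\le\pi/2$ is bounded by $e^{4kh}$ everywhere. Finally it tunes $n$, obtains a tail bound for $N$, and converts this to an expectation. The factor $\log(1/\delta)/h$ comes entirely from the quoted inequality.

We replace these steps by the single inequality
\[
\int_{-\pi}^{\pi}\frac{K(t)}{t^2}\,dt\le\pi\,\E_{\tc}[N],
\]
where $K(t)$ is the KL divergence between the laws of $(N,D)$ at $\tc$ and at $\tc+t$. It is proved in full in Appendix~\ref{app:phase}. The shape of the set of alternatives causes no difficulty, because we only restrict a nonnegative integrand to it.

Avoiding truncation also improves the conclusion. The original argument ends with the bound
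\[
\frac1{16\,bC}\log\frac1{4\delta}\sum_{\ell\in\mathcal L_{\mathrm{piv}}}\frac1{d_{\ell,\epsilon}}-\frac m2 ,
\]
which is negative for $\delta$ near $1/4$. Theorem~\ref{thm:lower} covers the whole stated range.

\section{Conclusion and Limitations}

The classical change-of-measure proof carries over to quantum tree search once the divergence is integrated over alternatives. Two limitations of the original results remain. First, the bounds need not match when some leaves are not pivotal. Second, each query addresses a classically chosen leaf, so superpositions of leaves are outside the model. Definition~\ref{def:piv} is also demanding, since it asks for an instance at every phase. The end of Appendix~\ref{app:reduction} explains this point and shows that our argument needs only a short interval of phases.

\appendix

\section{Query Complexity Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
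The algorithm stops at the latest when $2^{-r}\le\epsilon$. By Lemma~\ref{lem:qmc}, applied conditionally on the past, the probability that some leaf estimate in some round $r$ errs by more than $\gamma_r/2$ is at most $\sum_r\delta/(2r^2)<\delta$. Assume that this does not happen.

We claim that \emph{every internal node of $\mathcal T_r$ keeps all of its children of gap zero}. This is clear for $r=0$. If it holds for $r-1$, then the true values obey the MAX--MIN recursion on $\mathcal T_{r-1}$, just as the estimates do. Maxima and minima do not increase a uniform error. Hence $|\widehat V_{s,r}-V_s|\le\gamma_r/2$ on $\mathcal T_{r-1}$, and
\begin{equation}\label{eq:gap}
|\widehat g_r-g|\le\gamma_r\quad\text{on every edge of }\mathcal T_{r-1}.
\end{equation}
So no edge of gap zero is cut, which proves the claim. Moreover, every edge of $\mathcal T_r$ has $g\le2\gamma_r$.

By the claim, $s^\star$ always survives, so a sole surviving move is optimal. Otherwise the algorithm stops with $\gamma_r\le\epsilon$ and $\widehat g_r(s_0,\widehat s)=0$, and \eqref{eq:gap} gives $g(s_0,\widehat s)\le\epsilon$.

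Let $R$ be the last round in which $\ell$ is queried. If $R\ge2$, then $\mathcal T_{R-1}$ contains $\ell$ and a move other than $s^\star$, and $\epsilon<\gamma_{R-1}$. Thus $d_{\ell,\epsilon}\le2\gamma_{R-1}$, that is, $2^R\le4/d_{\ell,\epsilon}$. The last inequality also holds for $R=1$. The number of queries to $\ell$ is at most
\[
\sum_{r=1}^R C_{\mathrm Q}2^{r+1}\log\frac{2Lr^2}\delta
\le4C_{\mathrm Q}2^R\left[\log\frac{2L}\delta+2\log R\right].
\]
Substituting $R\le2+\log_2(1/d_{\ell,\epsilon})$ and summing over $\ell$ completes the proof.
\end{proof}

\section{Query Complexity Lower Bound}

\subsection{Change of Measure for Sequential Phase Tests}\label{app:phase}

Fix a phase $\tc$ and a phase test with $\E_{\tc}[N]<\infty$. For an outcome $x=(n,y)$ with $n\in\{0,1,\dots\}$ and $y\in\{0,1\}$, put
\[
p_t(x)=\Prob_{\tc+t}(N=n,\ D=y),
\qquad
K(t)=\sum_{x:\,p_0(x)>0}p_0(x)\log\frac{p_0(x)}{p_t(x)} .
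\]
Each summand is at least $p_0(x)-p_t(x)$, and $\sum_xp_t(x)\le1=\sum_xp_0(x)$. Hence $K(t)\in[0,\infty]$ is well defined, even if the test may fail to stop at $\tc+t$.

\begin{lemma}\label{lem:com}
$\displaystyle\int_{-\pi}^{\pi}\frac{K(t)}{t^2}\,dt\le\pi\,\E_{\tc}[N]$.
\end{lemma}

\begin{proof}
We use the coordinate $u=\cot(t/2)$, which maps $[-\pi,\pi)\setminus\{0\}$ bijectively onto $\mathbb R$.

\emph{The likelihood ratio.} Consider a query $e^{\pm i(\tc+t)\Pi}$. Let $W=e^{\pm i\tc\Pi}$ and $Z=\pm(2\Pi-I)$, so that $Z^2=I$. Up to a global phase, the query equals $We^{itZ/2}=\sin(t/2)\,W(uI+iZ)$. It therefore acts on unnormalized density operators by
\begin{equation}\label{eq:query}
\rho\longmapsto\frac{W(uI+iZ)\,\rho\,(uI-iZ)W^\dagger}{1+u^2}.
\end{equation}
The numerator is quadratic in $u$. Its leading coefficient $W\rho W^\dagger$ is the action of the same query at $\tc$.

Fix $x=(n,y)$ with $p_0(x)>0$. The probability of a measurement record with outcome $x$ is found by composing exactly $n$ maps \eqref{eq:query} with linear maps independent of $u$, and taking a trace. Sum over these records, or integrate if they are continuous. This shows that $(1+u^2)^np_t(x)$ is a polynomial in $u$ of degree $2n$ with leading coefficient $p_0(x)$. If $z_1,\dots,z_{2n}\in\mathbb C$ are its roots, then
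\begin{equation}\label{eq:ratio}
\frac{p_0(x)}{p_t(x)}=\prod_{k=1}^{2n}\frac{\sqrt{1+u^2}}{|u-z_k|}.
\end{equation}

\emph{One root at a time.} For all $z\in\mathbb C$ and $R>0$,
\[
\int_{-R}^R\log|u-z|\,du\ \ge\ \int_{-R}^R\log|u-\operatorname{Re}z|\,du\ \ge\ \int_{-R}^R\log|u|\,du .
\]
The second inequality holds because $\log|u|$ increases with $|u|$, so the centered interval minimizes its integral among intervals of length $2R$. Applying this to each factor of \eqref{eq:ratio} gives
\[
\int_{-R}^R\log\frac{p_0(x)}{p_t(x)}\,du\le n\int_{-\infty}^{\infty}\log\bigl(1+u^{-2}\bigr)\,du=2\pi n,
\]
where we used the antiderivative $u\log(1+u^{-2})+2\arctan u$.

\emph{Averaging.} Multiply by $p_0(x)$ and sum over $x$. The negative parts of the summands of $K(t)$ add up to at most $1$, so the sum and the integral over $[-R,R]$ may be exchanged. Since $K\ge0$, letting $R\to\infty$ gives
\[
\int_{\mathbb R}K(t)\,du\le2\pi\,\E_{\tc}[N].
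\]
Finally, $|du/dt|=1/(2\sin^2(t/2))\ge2/t^2$.
\end{proof}

The next step is the same as in the classical setting.

\begin{lemma}\label{lem:test}
Let $\delta\in(0,1/4]$ and let $A\subseteq[-\pi,\pi]$ be measurable. Suppose that a phase test has $\Prob_{\tc}(D=0)\ge1-\delta$, and $\Prob_{\tc+t}(D=0)\le\delta$ for all $t\in A$. Then
\[
\E_{\tc}[N]\ge\frac1{10}\log\frac1\delta\int_A\frac{dt}{t^2}.
\]
\end{lemma}

\begin{proof}
We may assume $\E_{\tc}[N]<\infty$. Let $\kl(p,q)$ be the KL divergence between Bernoulli laws with means $p$ and $q$. For $p>q$, it increases in $p$ and decreases in $q$. For $t\in A$, group the outcomes by the value of $D$. The log-sum inequality gives
\[
K(t)\ge\kl(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta,
\]
because $1-2\delta\ge1/2$ and $1-\delta\ge3/4\ge\delta^{1/3}$. Now apply Lemma~\ref{lem:com}, using $K\ge0$ outside $A$ and $3\pi<10$.
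\end{proof}

\subsection{From Phase Tests to Trees}\label{app:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\E_\mu[\tau]<\infty$. Fix $j$, and let $N_j$ count the queries to leaves of $\mathcal B_j$. Run the algorithm on $\mu^{(j)}(\theta)$, and output $D=0$ exactly when $\widehat s\in\mathcal M_\epsilon(\mu)$. By (i) and (ii), this is a phase test with $\E_{\tc}[N]\le\E_\mu[N_j]$. Correctness gives $\Prob_{\tc}(D=0)\ge1-\delta$, and $\Prob_\theta(D=0)\le\delta$ for $\theta\notin\Theta_j$.

Let $h=\Leb(\Theta_j)$ and $A=\{t\in[-h,h]:\tc+t\notin\Theta_j\}$. Then $\Leb(A)\ge2h-h=h$, so $\int_At^{-2}\,dt\ge1/h$. Lemma~\ref{lem:test} and (iii) yield
\[
\E_\mu[N_j]\ge\frac{\log(1/\delta)}{10h}
\ge\frac{\log(1/\delta)}{10C}\max_{\ell\in\mathcal B_j}\frac1{d_{\ell,\epsilon}}
\ge\frac{\log(1/\delta)}{10\,bC}\sum_{\ell\in\mathcal B_j}\frac1{d_{\ell,\epsilon}} .
\]
The blocks are disjoint, so $\tau\ge\sum_jN_j$. Summing over $j$ proves the theorem.
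\end{proof}

\paragraph{Oracle conventions and local perturbations.}
Definition~\ref{def:piv} can be met only if the amplitudes in \eqref{eq:oracle} are given some freedom, such as signs or phases. Indeed, (ii) makes the Bloch vector of $U_\ell|0\rangle$ an affine function of $(\cos\theta,\sin\theta)$. Such a curve lies in the half circle described by \eqref{eq:oracle} only if it is constant. The proof above never uses \eqref{eq:oracle}, so it is valid under any such convention.

The method also applies to \eqref{eq:oracle} as written, because Lemma~\ref{lem:test} needs instances only at $\tc$ and on $\tc+A$. Let the oracle of a leaf be the real rotation through the angle $\theta/2$, where $\theta\in(0,\pi)$. Its mean is $\sin^2(\theta/2)$, and it equals $P_\theta$ up to a global phase and a fixed change of basis. Let $A$ be $[h,2h]$ or $[-2h,-h]$. Suppose that shifting the phase of this leaf by any $t\in A$ keeps it in $(0,\pi)$ and leaves no move of $\mathcal M_\epsilon(\mu)$ $\epsilon$-optimal. Since $\int_At^{-2}\,dt=1/(2h)$, the same reduction shows that the leaf receives at least $\log(1/\delta)/(20h)$ queries in expectation.

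For example, take a depth-one tree with means in $[0.45,0.55]$ and $\epsilon<\Delta_\star$, so that $\mathcal M_\epsilon(\mu)=\{s^\star\}$ and $d_{\ell,\epsilon}\le0.1$. Raising a suboptimal mean $\mu_\ell$, or lowering the optimal one, by at least $2d_{\ell,\epsilon}$ removes $s^\star$ from the $\epsilon$-optimal set. The mean has derivative at least $\sqrt3/4>2/5$ in $\theta$ while it lies in $[1/4,3/4]$. Hence $h=5d_{\ell,\epsilon}$ suffices, and the phase stays in $(0,\pi)$ because $2h\le1$. Summing over the leaves gives
\[
\E_\mu[\tau]\ge\frac1{100}\log\frac1\delta\sum_{\ell\in\mathcal L}\frac1{d_{\ell,\epsilon}} .
\]

\end{document}
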